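# Granger Causality Beyond Delays: Learning Generic Networks with Algebraic Loops via Virtual Knockouts

Claude

*Autonomous unpublished manuscript*

**Abstract— Granger causality reconstructs a linear dynamic network when every link is delayed, and its extension by Dimovska and Materassi requires a delay in every loop. We show that a pole can take the place of the delay. We consider stable rational networks with scalar nodes and mutually uncorrelated noises, where each link and each noise has its own free coefficients. For almost all values of these coefficients, the exact output spectrum determines the skeleton if every loop contains one link that is strictly causal or has a nonzero pole. All other links may be static and all noises white. One colored noise on a loop serves the same purpose, under a small-gain condition on the feedthroughs of the finite impulse response links. The bound in that condition cannot be raised, and finite impulse response links of any order cannot in general replace the pole. The algorithm has exponential worst-case cost. If every noise is colored and generic, there are no self-loops, and every loop has feedthrough gain of modulus below one, then all transfer functions can be recovered from a spectral factor and its poles and zeros in polynomially many operations, with no faithfulness or genericity assumption on the links.**

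## I. Introduction

Feedback is often faster than the instruments that record it. In neural imaging, economics and process control, a signal may travel around a loop within one sampling period. The sampled model then contains an *algebraic loop*, a directed cycle on which no link is delayed. We ask when the structure of such a network can be learned from the second-order statistics of its outputs, without experiments.

Methods based on prediction need a delay on every link [2], [3], [4], and the uniqueness theorem for minimum-phase networks in [5] concerns strictly proper links as well. Methods from graphical models accept instantaneous links when these form no cycle [6]. Dimovska and Materassi [1] joined the two approaches and recovered the skeleton of a faithful network with a delay in every loop. They later developed this theory, proved that faithfulness holds almost everywhere in large parametric classes, and added orientation rules [7], [8]. Algebraic loops remain excluded there, as they are in PCMCI+ [9] and in the recent consistency theory for structural autoregressions [10].

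Work that admits instantaneous cycles usually returns an equivalence class of models. This is the case for conditional independence methods [11], for Gaussian likelihood methods [12], and for autoregressions with equal noise variances [13]. Sharper conclusions use non-Gaussian noise [14], data from several environments [15], or measured excitations [16]. Blind source separation exploits noise color, but the classical results assume distinct source spectra and a static or irreducible polynomial channel [17], [18]. They do not cover a network in which most noises are white.

In this article we weaken the loop hypothesis of [1] itself. For scalar nodes and generic parameters, it is enough that each loop contain *a delay or a pole*. Under a small-gain condition, *a delay, a pole or a colored noise* is enough. One such element per loop suffices, and its location and all model orders may be unknown. We know of no earlier result that recovers the skeleton from the spectrum under either condition.

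A pole or a colored noise reveals one equation of the network. That equation can be subtracted from the inverse spectrum, which cuts every loop through the corresponding node. We call this a *virtual knockout*, after the physical knockouts of [19]. The difficulty is that feedback also creates false equations that resemble true ones. Our main technical result is that removing a false equation never erases a true link.

The orthogonal ambiguity of spectral factors is classical [5], [22]. We borrow the search over orderings from the sparsest permutation method [20], the pairing of equations with nodes from Bristol's relative gain array [21], and the assignment step of Theorem 4.4 from [15].

Section II introduces the models, and Section III states the problem and shows where existing tests fail. Section IV gives the results and their limits, and Section V works through an example. The longer proofs are in the Appendix.

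## II. Background notions

### A. Basic notions of graph theory

The set of nodes is $V=\{1,\dots,n\}$, and $\delta_j$ is the $j$-th coordinate vector. For a matrix $M$, the matrix of absolute values is $|M|$ and the spectral radius is $\rho(M)$. The support of a vector is the set of indices of its nonzero entries.

*Definition 1 (Links, loops, skeleton):* A square matrix $M$ of rational functions has a *link* $i\to j$ if $i\ne j$ and $M_{ji}\not\equiv0$. A *loop* is a directed cycle of links. The *skeleton* of $M$ is the set of unordered pairs joined by at least one link.

### B. Linear Dynamic Influence Models

We write transfer functions in the delay variable $x=z^{-1}$.

*Definition 2 (LDIM):* A Linear Dynamic Influence Model is a system of $n$ scalar processes

$$y=H(x)y+e,\qquad e=F(x)\varepsilon,$$

with the following properties.

- The noise $\varepsilon$ is white, with covariance $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)>0$.
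- The matrices $H$ and $F=\operatorname{diag}(F_1,\dots,F_n)$ are real-rational, and $F(0)=I$.
- None of $H$, $(I-H)^{-1}$, $F$, $F^{-1}$ has a pole in $|x|\le1$.
- Each diagonal entry $H_{jj}$, called a *self-loop* when nonzero, is a polynomial vanishing at $0$.

The links, loops and skeleton of the LDIM are those of $H$.

A link is *strictly causal* if $H_{ji}(0)=0$, and a loop with no such link is *algebraic*. A link *has a pole* if $H_{ji}$ is not a polynomial in $x$, that is, if it has a pole at some $z\neq0$. The noise $e_j$ is *colored* if $F_j\ne1$.

*Definition 3 (Generic LDIM):* A *structure* specifies finite sets of lags $L_{ji}\subset\{0,1,\dots\}$ and the degrees of polynomials $a_{ji},c_j,d_j$ with constant term one. It determines the family

$$H_{ji}=\frac{b_{ji}}{a_{ji}},\qquad b_{ji}=\sum_{\ell\in L_{ji}}\beta_{ji\ell}\,x^\ell,\qquad F_j=\frac{c_j}{d_j}.$$

We require $0\notin L_{jj}$, and $a_{ji}=1$ if $i=j$ or $L_{ji}=\emptyset$. Let $\eta$ collect all the $\beta_{ji\ell}$ and all nonconstant coefficients of the $a_{ji},c_j,d_j$. The LDIM is *generic* if the entries of $(\eta,\lambda)$ are algebraically independent over $\mathbb Q$.

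In every structure, the non-generic parameters have Lebesgue measure zero. Static links, pure delays, white noises and structural autoregressions are all allowed. The structure is never given to our algorithms.

### C. Whitening filters

Put

$$A=I-H,\qquad B=F^{-1}A,\qquad W=\Lambda^{-1/2}B.$$

The output spectrum satisfies $\Phi_y^{-1}(x)=W(1/x)^TW(x)$. Row $j$ of $W$ is the equation of node $j$, normalized to have a white residual of unit variance.

A *whitening filter* is any real-rational $\hat W$ with $\Phi_y^{-1}(x)=\hat W(1/x)^T\hat W(x)$ such that $\hat W$ and $\hat W^{-1}$ have no poles in $|x|\le1$. Spectral factorization computes one from $\Phi_y$ [22]. Every whitening filter has the form

$$\hat W=QW,\qquad Q\text{ constant and orthogonal}.\tag{1}$$

Indeed, $Q(x)=\hat WW^{-1}$ has no pole in $|x|\le1$. It equals $Q(1/x)^{-T}$, so it has no pole in $|x|\ge1$ or at infinity either, and is constant.

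## III. The Problem of Reconstructing a Network

**Problem.** Given the exact spectrum $\Phi_y$ of an LDIM, find its skeleton.

The Mixed Delay (MD) algorithm of [1] examines each pair of nodes. Its first test looks for a set of present and delayed signals such that the Wiener estimate of $y_j(t)$, from that set and $y_i$, does not use $y_i(t)$. If there is no such set, it declares a link. Otherwise, further tests examine delayed influences. Faithfulness means that these tests never produce a separation where an influence is present.

*Proposition 3.1 ([1, Theorem 4.3]):* Under the well-posedness and detectability assumptions of [1], the MD algorithm returns the skeleton of every faithful LDIM without algebraic loops.

One algebraic loop is enough to defeat it.

*Example 3.2:* Consider

$$y_1=e_1,\qquad y_2=g_1y_1+g_2y_3+e_2,\qquad y_3=g_3y_2+e_3,\tag{2}$$

with $g_1,g_2,g_3>0$ and $g_2g_3<1$. Let $e_1,e_3$ be white and let $F_2=1/(1-\alpha x)$. Nodes 1 and 3 are not adjacent.

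For $\alpha=0$ the process $y$ is white. All entries of its covariance are positive, and the off-diagonal entries of the inverse covariance are

$$-g_1/\lambda_2,\qquad g_1g_2/\lambda_2,\qquad -g_2/\lambda_2-g_3/\lambda_3 .$$

Hence every regression coefficient among the three variables is nonzero. The first test examines finitely many Wiener coefficients, each continuous in $\alpha$. For small $\alpha$ it therefore declares a complete graph, including a false link between 1 and 3.

The example also explains why we assume genericity rather than faithfulness. A whitening filter with $\hat W(0)$ lower triangular defines a second LDIM with the same spectrum, a complete skeleton and no algebraic loops. For small $\alpha$ this model is faithful, since every pair has an instantaneous link and no pair is separated. Thus no method can be correct both on (2) and on every model covered by Proposition 3.1. Some exceptional models must be given up, and Definition 3 gives up a null set in each structure.

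## IV. Main Results

### A. One marked node per loop

*Definition 4 (Marked nodes):* Node $j$ is *marked* if $e_j$ is colored or some link entering $j$ has a pole. A self-loop does not mark a node.

Let $H_0$ be obtained from $H(0)$ by setting to zero the entries of links that have a pole. We use the gain condition

$$\rho(|H_0|)<1.\tag{G}$$

Without algebraic loops, $\rho(|H_0|)=0$, so (G) is automatic in the setting of [1].

*Definition 5 (Mode directions):* Let $v$ be a real unit vector, taken up to sign.

- It is a *pole direction* of $\hat W$ if $(I-vv^T)\hat W$ is analytic at some pole $\xi\in\mathbb C$ of $\hat W$.
- It is a *zero direction* if $v^T\hat W(\xi)=0$ at some $\xi\in\mathbb C$ where $\hat W$ is analytic and has rank $n-1$.

Both kinds are called *mode directions*.

Each $\xi$ gives at most one direction, so there are finitely many. In a generic LDIM, each marked node contributes a direction $v$ for which $v^T\hat W$ is its true equation. Closed-loop poles can contribute further directions that mix several equations.

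An equation does not by itself say which node it belongs to. We assign a node as follows.

*Definition 6 (Head of a direction):* For each pole direction $v$, let $r_v=v^T\hat W$. Form $r_v^\circ$ by setting to zero every entry of $r_v$ that has a pole not shared by all nonzero entries of $r_v$. Put

$$M=\hat W(0)+\sum_{v\text{ pole direction}}v\,\big(r_v^\circ(0)-r_v(0)\big).$$

The *head* $h(v)$ of a mode direction $v$ is the smallest index $i$ maximizing $\big|(v^TM)_i\,(M^{-1}v)_i\big|$.

For a generic LDIM satisfying (G), the matrix $M$ is invertible (Lemma A.3).

> **Virtual Knockout Algorithm (VK Algorithm)**
>
> 1. Compute a whitening filter $\hat W$, its mode directions and their heads.
> 2. Choose a set, possibly empty, of pairwise orthogonal mode directions with distinct heads. Let $K$ be the set of these heads. Choose a total order $\prec$ on $V\setminus K$.
> 3. Form a *candidate* $W'=Q\hat W$, with $Q$ orthogonal, such that:
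>    - row $h(v)$ of $Q$ is $v^T$ for each chosen $v$;
>    - $W'_{ji}(0)=0$ whenever $i,j\notin K$ and $j\prec i$.
> 4. Repeat for all choices in Step 2. Return the intersection of the skeletons of the candidates.

A matrix $Q$ as in Step 3 always exists. Complete the chosen directions to an orthonormal basis, and apply a QL factorization to the remaining square block of the constant term. If the factorization is not unique, any choice may be used. With $m$ mode directions there are at most $(m+1)^n\,n!$ candidates.

The first result holds whatever loops the network has, and whether the chosen directions are true or false.

*Theorem 4.1 (Knockouts preserve links):* For a generic LDIM satisfying (G), the skeleton of every candidate contains the skeleton of the LDIM.

*Proof:* See Appendix B. ∎

*Theorem 4.2 (Reconstruction with algebraic loops):* Consider a generic LDIM satisfying (G), in which every algebraic loop passes through a marked node. Then the VK algorithm returns its skeleton. Moreover, one of the candidates equals $W$ up to the signs of its rows.

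*Proof:* By (1) we may take $\hat W=W$, as explained at the start of the Appendix. Let $K$ be the set of marked nodes. By Lemmas A.1 and A.3, each $\delta_k$ with $k\in K$ is a mode direction with head $k$. Choose these directions.

The links with nonzero feedthrough between unmarked nodes form an acyclic graph. Let $\prec$ be a topological order of that graph. The block of $W(0)$ on $V\setminus K$ is then lower triangular with nonzero diagonal.

In Step 3, the block of $Q$ on $V\setminus K$ maps this invertible lower triangular matrix to a lower triangular one. That block is therefore orthogonal and triangular, hence diagonal with entries $\pm1$. So this candidate is $W$ up to row signs and has the true skeleton. By Theorem 4.1, every other candidate contains that skeleton. ∎

*Corollary 4.3 (A delay or a pole in every loop):* If every loop of a generic LDIM contains a link that is strictly causal or has a pole, then the VK algorithm returns its skeleton. No gain condition is needed.

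*Proof:* The graph of $H_0$ is acyclic, so $\rho(|H_0|)=0$. Every algebraic loop contains a link with a pole, and the node that this link enters is marked. ∎

Deleting the words "or has a pole" gives the almost-everywhere form of Proposition 3.1 for the structures of Definition 3. Corollary 4.3 adds, for instance, networks with arbitrarily many overlapping algebraic loops, white noises, and static links everywhere except on one set of links meeting every loop. Theorem 4.2 also covers Example 3.2 for generic parameters, although all its links are static.

### B. Colored noise at every node

When every noise is colored, the search can be avoided and the links need not be generic. For a mode direction $v$, let $N(v)$ be the set of mode directions that are not orthogonal to $v$.

> **Direct Algorithm**
>
> 1. Keep the mode directions $v$ for which $N(v)$ is minimal under inclusion.
> 2. Stack the corresponding rows $v^T\hat W$ into a matrix $W'$, in the order that maximizes $\prod_j|W'_{jj}(0)|$.
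> 3. Return $H_{ji}=-W'_{ji}/W'_{jj}$ for $i\neq j$, and the noise spectra $|W'_{jj}|^{-2}$.

*Theorem 4.4 (Reconstruction without faithfulness):* Fix any $H$ as in Definition 2 with zero diagonal. Suppose that the product of the feedthroughs $H_{ji}(0)$ along each loop has modulus less than one. Fix noise orders with $\deg c_j+\deg d_j\ge1$ for every $j$. Then, for almost all admissible coefficients of the $c_j,d_j$ and variances $\lambda_j$, the Direct Algorithm returns $H$ and all noise spectra. Given the $m$ mode directions and $\hat W(0)$, selecting and ordering the rows takes $O(m^3)$ operations.

*Proof:* See Appendix C. ∎

Here $H$ may have shared poles and exact cancellations between paths. The number $m$ is at most the number of poles and zeros of $\hat W$.

### C. Limits of the hypotheses

One might hope that any dynamics on a loop would do in place of a pole. This is false for finite impulse responses of every order, even under arbitrarily weak coupling.

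*Proposition 4.5:* For every $L\ge0$ there are two generic LDIMs on $4L+4$ nodes with the same spectrum and different skeletons. Both have white noises and no self-loops, and all their links are polynomials with lag set $\{0,\dots,L\}$. Their link coefficients can be taken arbitrarily small.

*Proof:* See Appendix D. ∎

The constant in (G) is also optimal.

*Proposition 4.6:* For every $\gamma>1$ there are two generic LDIMs with all nodes marked and $\rho(|H_0|)<\gamma$ that have the same spectrum and different skeletons.

*Proof:* Take a generic model (2) with all noises colored and $1<g_2g_3<\gamma^2$. Solving its last two equations for the other variable on the loop gives

$$y_3=-\frac{g_1}{g_2}y_1+\frac1{g_2}y_2-\frac{e_2}{g_2},\qquad y_2=\frac1{g_3}y_3-\frac{e_3}{g_3}.$$

The change of parameters is birational over $\mathbb Q$, so this model is generic too. Node 1 is now adjacent to node 3 instead of node 2. The two spectral radii are $(g_2g_3)^{\pm1/2}$. ∎

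These propositions show that neither hypothesis of Theorem 4.2 can be dropped. They do not say that the hypotheses are necessary for each individual structure.

## V. A numerical Example

Take (2) with $g_1=1$, $g_2=3/4$, $g_3=1/2$, $\alpha=1/2$ and $\Lambda=I$. These rational values allow the algorithm to be followed by hand. A whitening filter is

$$\hat W(x)=\begin{pmatrix}1&0&0\\-0.8+0.4x&0.5-0.4x&0.3x\\0.6-0.3x&-1+0.3x&1.25-0.225x\end{pmatrix}.$$

Its skeleton is complete. It has no poles, and its determinant is $\frac58(1-x/2)$. The only mode direction is $v=(0,0.8,-0.6)^T$, at $x=2$, and

$$v^T\hat W=(1-x/2)\,(-1,\ 1,\ -3/4).$$

Here $M=\hat W(0)$ and $M^{-1}v=(0,1.6,0.8)^T$. The products in Definition 6 are $0$, $1.6$ and $-0.6$, so the head is node 2.

After the knockout, either order of the remaining nodes gives the rows $(1,0,0)$ and $(0,-1/2,1)$, up to sign. The candidates with $K=\emptyset$ have complete skeletons, by the regression computation in Example 3.2. The algorithm returns the pairs $\{1,2\}$ and $\{2,3\}$, which form the true skeleton.

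## VI. Conclusions

For generic stable networks with scalar nodes and uncorrelated noises, one delay or one pole in each loop determines the skeleton from the spectrum. Under the gain condition (G), one colored noise on a loop can play the same role. The reason is that true equations can be removed to cut the loops, while removing false ones cannot erase a link.

All guarantees concern the exact spectrum, and we have not proved finite-sample bounds. Vector-valued nodes, and a characterization of the identifiable structures whose algebraic loops are unmarked, are not treated here.

## Appendix

Replacing $\hat W$ by $Q\hat W$, with $Q$ orthogonal, replaces each mode direction $v$ by $Qv$ and $M$ by $QM$. It changes neither the heads, nor the possible candidates, nor the output of the Direct Algorithm. By (1), we may therefore take $\hat W=W$ in all proofs.

### A. Mode directions of a generic LDIM

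Throughout this subsection the LDIM is generic. Note that $B$ depends on $\eta$ but not on $\lambda$.

We repeatedly use the following observation. Let $g$ be a nonconstant polynomial among the $a_{ji},c_j,d_j$, and suppose $g(\xi)=0$. This equation is a nontrivial affine relation among the coefficients of $g$. Hence $\xi$ is transcendental over the field generated by the other parameters. In particular, $g$ has no common root with any nonzero polynomial over that field.

*Lemma A.1:*

(a) The pole directions are the $\delta_j$ for which $c_j$ or some $a_{ji}$ is nonconstant. For every marked node $j$, the vector $\delta_j$ is a mode direction.

(b) Every mode direction is proportional to $\Lambda^{1/2}u$, where $u$ is real and has entries algebraic over $\mathbb Q(\eta)$. Either $u$ is a coordinate vector, or it spans the left kernel of $B(\xi)$ at some $\xi\ne0$ that is not a root of any $a_{ji},c_j,d_j$. In the second case we call $u$ a *loop vector*.

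(c) Orthogonal mode directions have disjoint supports.

*Proof:* We have

$$B_{jj}=\frac{d_j(1-b_{jj})}{c_j},\qquad B_{ji}=-\frac{d_jb_{ji}}{c_ja_{ji}}\quad(i\ne j).\tag{3}$$

By the observation, no denominator cancels in a nonzero entry, and different rows have no pole in common. This gives the pole directions.

At a root $\xi$ of $d_j$, the matrix $A(\xi)$ is finite and invertible. The matrix $F^{-1}(\xi)$ is finite and has exactly one zero diagonal entry, the $j$-th. Thus $\delta_j$ is the zero direction at $\xi$. This proves (a).

Any other mode direction is a zero direction at a point $\xi$ that is not a root of any $a_{ji},c_j,d_j$. We have $\xi\ne0$ because $B(0)$ is invertible. The equation $v^TW(\xi)=0$ says that $\Lambda^{-1/2}v$ spans the left kernel of $B(\xi)$. Since $\det B(\xi)=0$, the point $\xi$ is algebraic over $\mathbb Q(\eta)$. So is the kernel vector, once one of its entries is normalized to one. This proves (b).

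For (c), orthogonality reads $\sum_j\lambda_ju_ju'_j=0$. The $\lambda_j$ are algebraically independent over the algebraic closure of $\mathbb Q(\eta)$, so every product $u_ju'_j$ vanishes. ∎

*Lemma A.2:* Let $u$ be a loop vector with support $J$, and let $s\to t$ be a link with $t\in J$. Then $s\in J$. If the link is strictly causal, then also $u^TB(0)\delta_s\ne0$.

*Proof:* Let $\xi$ be the point associated with $u$, and normalize $u_t=1$.

*Step 1: principal minors have simple zeros.* For a nonempty $U\subseteq V$, put

$$P_U=\det(A_{UU})\prod_{i,j}a_{ji}.$$

Regard $P_U$ as a polynomial in $x$ and the parameters. It has degree at most one in each numerator coefficient $\beta$. A repeated irreducible factor therefore involves no $\beta$. Setting all $\beta$ to zero shows that the square of this factor divides $\prod a_{ji}$. This is impossible, since that product is squarefree.

By Gauss's lemma, $P_U$ is squarefree as a polynomial in $x$ over the field of rational functions of the parameters. Its roots are thus simple at the generic value $\eta$. It follows that $\det B_{UU}$ has at most a simple zero at $\xi$, and so $B_{UU}(\xi)$ has corank at most one.

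*Step 2: $s\in J$.* Suppose not. Fix $\ell\in L_{ts}$. Let $\mathbb K\subset\mathbb C$ be the algebraic closure of the field generated by all entries of $\eta$ except $\beta=\beta_{ts\ell}$.

The matrix $B_{JJ}$ does not involve $\beta$, and $u_J^TB_{JJ}(\xi)=0$. Hence $\xi\in\mathbb K$. By Step 1, the entries of $u$ lie in $\mathbb K$ too. The equation $u^TB(\xi)\delta_s=0$ is then affine in $\beta$ over $\mathbb K$, with coefficient

$$-\frac{\xi^\ell}{F_t(\xi)\,a_{ts}(\xi)}\ne0 .$$

This gives $\beta\in\mathbb K$, contradicting genericity.

*Step 3: the strictly causal case.* Since $\xi$ is a simple zero of $\det B$, both $\xi$ and the normalized kernel vector $u$ extend holomorphically to complex parameters near $\eta$. These extensions are algebraic over the field of rational functions of the parameters with rational coefficients. The same is true of

$$\psi=u^TB(0)\delta_s .$$

We claim that $\psi$ is not identically zero. Fix $\ell\in L_{ts}$, so that $\ell\ge1$. For small complex $\tau$, put $R_\tau=I+\tau\delta_s\delta_s^T$ and

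$$A_\tau=R_\tau^{-1}\Big(A+\tau\delta_s\delta_s^T-\tau\kappa\frac{x^\ell}{a_{ts}}\delta_t\delta_s^T\Big).$$

This matrix belongs to the same structure. It results from dividing all numerators in row $s$ of $H$ by $1+\tau$, and adding $\tau\kappa$ to $\beta_{ts\ell}$. With $u_\tau=R_\tau u$, we have

$$u_\tau^TF^{-1}A_\tau=u^TB+\tau\Big(\frac{u_s}{F_s}-\kappa\frac{x^\ell}{F_ta_{ts}}\Big)\delta_s^T .$$

Choose $\kappa$ so that the bracket vanishes at $x=\xi$. Then $\xi$ remains a zero along this curve, and $u_\tau$ is its normalized kernel vector. Evaluating at $x=0$ shows that $\psi$ equals $\psi(\eta)+\tau u_s$ along the curve. By Step 2, $u_s\ne0$, which proves the claim.

Holomorphic germs form an integral domain. The nonzero algebraic germ $\psi$ therefore satisfies an equation $\sum_ip_i\psi^i=0$, where the $p_i$ are polynomials in the parameters over $\mathbb Q$ and $p_0\neq0$. If $\psi(\eta)=0$, then $p_0(\eta)=0$, contradicting genericity. ∎

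*Lemma A.3:* Under (G), the matrix $M$ is invertible, and the head of every mode direction belongs to its support. In particular, $h(\delta_j)=j$ whenever $\delta_j$ is a mode direction.

*Proof:* By (3), a root of $c_j$ is a pole of every nonzero entry in row $j$. A root of $a_{ji}$ is a pole of entry $i$ but not of entry $j$. Definition 6 therefore deletes exactly the links that have a pole, and

$$M=\Lambda^{-1/2}(I-H_0).$$

This matrix is invertible by (G).

Consider first $v=\delta_j$. We use a standard diagonal dominance argument. The vector $w=(I-|H_0|)^{-1}\mathbf 1$ is positive and satisfies $|H_0|w<w$. Let $f=(I-H_0)^{-1}\delta_j$. For $i\ne j$ we have $f_i=(H_0f)_i$, and so

$$|f_i|/w_i<\max_k|f_k|/w_k .$$

The maximum is thus attained at $j$. Consequently

$$\sum_{i\ne j}|(H_0)_{ji}f_i|\le\frac{|f_j|}{w_j}\sum_i|(H_0)_{ji}|w_i<|f_j| .$$

The products in Definition 6 are $f_j$ for $i=j$ and $-(H_0)_{ji}f_i$ otherwise. Hence the head is $j$.

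Now let $v$ come from a loop vector with support $J$, and put $h=h(v)$. The products in Definition 6 sum to $v^Tv=1$, so $(v^TM)_h\neq0$. Thus $M_{th}\neq0$ for some $t\in J$. Either $h=t$, or $h\to t$ is a link and Lemma A.2 gives $h\in J$. ∎

### B. Proof of Theorem 4.1

Fix a candidate $W'$, with head set $K$ and order $\prec$. For $k\in K$, write the chosen direction as $v_k\propto\Lambda^{1/2}u^k$, and let $J_k$ be its support. By Lemmas A.1 and A.3, the sets $J_k$ are pairwise disjoint and $k\in J_k$.

Call a set $T$ a *transversal* if it consists of exactly one node from each $J_k$. In particular, $K$ is a transversal. Let $D_T$ be the diagonal matrix with zeros on $T$ and ones elsewhere. For $j\notin K$, let

$$Z_j=\{i\notin K:\ j\prec i\},$$

and let $\delta_{Z_j}$ be the matrix whose columns are the corresponding coordinate vectors.

The next lemma says that a zero produced by a virtual knockout, true or false, forces an identity for the actual knockout of any transversal.

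*Lemma B.1:* Suppose that $j\notin K$ and $W'_{ji}\equiv0$. Define

$$X=\big[B(0)\delta_{Z_j},\ B(0)\delta_j\big],\qquad Y=\big[B(0)\delta_{Z_j},\ B(\tfrac12)\delta_i\big].$$

Then, for every transversal $T$, the determinant $\det(X^TD_TY)$ vanishes identically as a rational function of the parameters $\eta$.

*Proof:* Let $R$ consist of the rows of $W'$ outside $K$. Orthogonality of $Q$ gives

$$R(0)^TR(x)=W(0)^T\Big(I-\sum_{k\in K}v_kv_k^T\Big)W(x)=B(0)^TG(\lambda)B(x),$$

where

$$G(\lambda)=\Lambda^{-1}-\sum_{k\in K}\frac{u^k(u^k)^T}{(u^k)^T\Lambda u^k}.$$

Put $Z=Z_j$ and $Z'=Z\cup\{j\}$. By triangularity, the columns of $R(0)$ indexed by $Z'$ are supported on the rows in $Z'$. Therefore

$$X^TG(\lambda)Y=R(0)_{Z'Z'}^T\,\big[R(0)_{Z'Z},\ R(\tfrac12)_{Z'i}\big].$$

Row $j$ of the last factor is zero, by triangularity and the hypothesis. Hence $\det(X^TG(\lambda)Y)=0$.

The entries of $X$, $Y$ and the $u^k$ are algebraic over $\mathbb Q(\eta)$. By genericity, this determinant vanishes identically as a rational function of $\lambda$. We may therefore set the variances outside $T$ equal to one and let those in $T$ tend to infinity. Each denominator $(u^k)^T\Lambda u^k$ then tends to infinity, and so $G(\lambda)\to D_T$.

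It follows that $\det(X^TD_TY)=0$ at the true value of $\eta$. This expression no longer contains the $u^k$. It is a rational function of $\eta$ with rational coefficients, so by genericity it vanishes identically. ∎

*Proof of Theorem 4.1:* Let $s\to t$ be a link, and suppose for contradiction that $W'_{ts}\equiv W'_{st}\equiv0$. Let $\ell=\min L_{ts}$.

We evaluate the identity of Lemma B.1 at the parameter value where $\beta_{ts\ell}=1$ and every other entry of $\eta$ is zero. All denominators equal one there, and

$$B(x)=I-x^\ell\delta_t\delta_s^T .$$

Two configurations give a contradiction.

**(I)** Suppose $t\notin K$, and either $\ell\geq1$ or $s\notin Z_t$. Apply the lemma with $(j,i)=(t,s)$ and $T=K$. Then

$$X=[\delta_{Z_t},\ \delta_t],\qquad Y=[\delta_{Z_t},\ \delta_s-2^{-\ell}\delta_t].$$

The matrix $X^TD_TY$ is block triangular, with determinant $-2^{-\ell}\neq0$.

**(II)** Suppose $\ell=0$, $s\notin K$ and $t\notin Z_s$, and that some transversal $T$ is disjoint from $Z_s\cup\{t\}$. Apply the lemma with $(j,i)=(s,t)$. Then

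$$X=[\delta_{Z_s},\ \delta_s-\delta_t],\qquad Y=[\delta_{Z_s},\ \delta_t],$$

and the determinant is $-1\neq0$.

We now go through the possible cases.

- *$t\notin K$.* Either (I) applies, or $\ell=0$ and $s\in Z_t$. In the latter case (II) applies with $T=K$.
- *$t\in K$ and $u^t$ is a coordinate vector.* Then $v_t=\pm\delta_t$, so $W'_{ts}=\pm W_{ts}\not\equiv0$.
- *$t\in K$, $u^t$ is a loop vector, and $\ell\ge1$.* Then $W'_{ts}(0)$ is a nonzero multiple of $(u^t)^TB(0)\delta_s$, which is nonzero by Lemma A.2.
- *$t\in K$, $u^t$ is a loop vector, and $\ell=0$.* By Lemma A.2, $s\in J_t$. The supports are disjoint and each contains its own head, so $s\notin K$. The set $T=(K\setminus\{t\})\cup\{s\}$ is a transversal disjoint from $Z_s\cup\{t\}$, and (II) applies.

Each case is contradictory. Hence $\{s,t\}$ belongs to the skeleton of $W'$. ∎

### C. Proof of Theorem 4.4

Let $\mathbb K\subset\mathbb C$ be the algebraic closure of the field generated by the coefficients of $H$. This field is countable, so almost every choice of noise parameters is algebraically independent over it. Fix such a choice. Put $\Gamma=\Lambda^{1/2}F$, so that $W=\Gamma^{-1}A$.

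*Step 1: the mode directions.* The poles of $A$ and the zeros of $\det A$ lie in $\mathbb K$. As in Appendix A, the roots of the $c_j$ and $d_j$ lie outside $\mathbb K$, and no two of these polynomials share a root. A root of $c_j$ gives the pole direction $\delta_j$, and a root of $d_j$ gives the zero direction $\delta_j$. Thus every coordinate vector is a mode direction.

Any other mode direction arises at a point $\xi\in\mathbb K$, where $\Gamma$ is analytic and invertible. It is proportional to $\Gamma(\xi)^\sigma u$, with $u\in\mathbb K^n$ and $\sigma=\pm1$, as follows.

- For a pole direction, $\sigma=-1$ and $u$ is a nonzero column of the leading Laurent coefficient of $A$ at $\xi$.
- For a zero direction, $\sigma=1$ and $u$ spans the left kernel of $A(\xi)$.

*Step 2: orthogonality means disjoint supports.* This is clear when one of the two directions is a coordinate vector. For two other directions, orthogonality reads

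$$\sum_ju_ju'_j\,\Gamma_j(\xi)^\sigma\,\Gamma_j(\xi')^{\sigma'}=0 .\tag{4}$$

The left side is a rational function of the noise parameters over $\mathbb K$, so it vanishes identically. Its $j$-th term involves only the parameters of $e_j$. Hence each term is constant.

If $\sigma=\sigma'$, the factor $\Gamma_j(\xi)^\sigma\Gamma_j(\xi')^{\sigma'}$ is nonconstant through $\lambda_j$. If $\sigma\ne\sigma'$, then $\xi\ne\xi'$, since one point is a pole of $W$ and the other is not. The factor is then $(F_j(\xi)/F_j(\xi'))^\sigma$. It is nonconstant, as one sees by taking $F_j=(1+\tau x)^{\pm1}$ and varying $\tau$. In both cases (4) forces $u_ju_j'=0$ for all $j$.

*Step 3: selection.* If $j$ is in the support of $v$, Step 2 gives $N(\delta_j)\subseteq N(v)$. If the support contains another index $i$, the inclusion is strict, because $\delta_i\in N(v)\setminus N(\delta_j)$. Conversely, $N(v)\subseteq N(\delta_j)$ forces the support of $v$ to be $\{j\}$.

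The algorithm therefore keeps exactly the coordinate vectors. It obtains the rows of $W$ up to order and sign.

*Step 4: ordering.* For a permutation $\pi$, the product $\prod_j|W_{\pi(j)j}(0)|$ equals $\prod_j\lambda_j^{-1/2}$ times one factor for each nontrivial cycle of $\pi$. That factor is the modulus of the product of the entries of $H(0)$ along the cycle, and it is less than one. The identity is thus the unique maximizer. Since $W_{jj}=1/\Gamma_j$ and $W_{ji}=-H_{ji}/\Gamma_j$, the returned values are correct.

Finally, $m\ge n$. The inner products, the inclusion tests and the linear assignment problem each take $O(m^3)$ operations. ∎

### D. Proof of Proposition 4.5

Index the nodes modulo $n=4L+4$, and put $p=0$, $q=2L+2$. Let $\mathcal P$ be the vector space of real $n\times n$ matrix polynomials of degree at most $L$. Let $E_1\subset\mathcal P$ consist of those with constant diagonal entries, and let $E_2\subset E_1$ consist of those that also satisfy $W_{pq}=W_{qp}=0$.

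Near $I$, these two subspaces are smoothly parametrized by two structures with white noises, no self-loops and lag sets $\{0,\dots,L\}$. The first has every link. The second has every link except those between $p$ and $q$.

For $W$ near $I$, let $\pi(W)$ be the unique left orthogonal multiple of $W$ whose constant term is lower triangular with positive diagonal. Matrices with the same image give the same spectrum. The map $\pi$ is a submersion onto an open set of such matrices. Its differential at $W$ has kernel $\{SW:S^T=-S\}$.

For small $\epsilon>0$, consider

$$W_*=I+\epsilon\,\delta_{p-1}\delta_p^T+\epsilon\sum_{\ell=1}^Lx^\ell\sum_i\delta_{i+\ell}\delta_i^T\ \in E_2 .$$

The subspace $E_2$ is defined by the vanishing of certain coefficients. For $S$ skew-symmetric, these coefficients of $SW_*$ are

$$\epsilon S_{i,i+\ell},\qquad \epsilon S_{p,q+\ell},\qquad \epsilon S_{q,p+\ell},\qquad S_{pq},\qquad S_{qp}+\epsilon S_{q,p-1},$$

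where $i$ ranges over all nodes and $1\le\ell\le L$.

The unordered pairs $\{i,i+\ell\}$ are distinct and have cyclic distance at most $L$. The pairs $\{p,q+\ell\}$, $\{q,p+\ell\}$, $\{p,q\}$ and $\{q,p-1\}$ are distinct and have cyclic distance greater than $L$. The displayed linear forms in $S$ are therefore independent, and

$$E_2+\{SW_*:S^T=-S\}=\mathcal P .$$

Thus the restrictions of $\pi$ to $E_2$ and to $E_1$ are both submersions at $W_*$. Each is locally a projection, and their images contain a common neighborhood of $\pi(W_*)$. By Fubini's theorem, almost every point of a sufficiently small such neighborhood has a generic preimage near $W_*$ in each structure.

These two LDIMs have the same spectrum, and only the first has $\{p,q\}$ in its skeleton. Taking $\epsilon$ and the neighborhoods small makes both models stable and their link coefficients arbitrarily small. ∎
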